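# Leveling Initial Utilities When Tastes Differ

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents start from unequal initial utilities, a complete allocation of indivisible resources that is envy-free up to one resource in terms of final outcomes (EF1-init) may not exist. Boehmer and Kreisel showed that it does exist for additive utilities if poorer agents value every single resource at least as highly as richer agents. We ask what remains of this guarantee if only the agents' *sorted* values are ordered in this way, so that their rankings of the resources are arbitrary. For $n$ agents with such utilities, we show that removing $\Theta(\sqrt n)$ resources is sufficient and, in the worst case, necessary. Our allocation is also EF1 among agents with equal initial utility and can be computed in expected polynomial time. The lower bound holds already for Borda and for approval utilities. For the latter, we prove a matching hardness result, which shows that deciding EF1-init existence is NP-complete for 0/1 utilities. With a constant number of distinct initial utilities, the $O(\sqrt n)$ bound holds under a weaker condition on tail sums and is compatible with no agent envying a richer agent at all. In contrast, normalizing utilities yields no bound, even for three agents.

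## 1 Introduction

Support programs often distribute resources in order to close gaps that existed beforehand. Boehmer and Kreisel (2026) model this goal by giving each agent $i$ an initial utility $b_i$. Agent $i$ then compares her outcome $b_i+u_i(X_i)$ with the outcome $b_j+u_i(X_j)$ that she attributes to agent $j$. The resulting analog of envy-freeness up to one resource, EF1-init, is not always satisfiable. If a richer agent gains more from each resource than a poorer one, the two disagree on how many resources close the gap between them. Boehmer and Kreisel recover existence for *diminishing* utilities, where $b_i<b_j$ implies $u_i(r)\ge u_j(r)$ for every resource $r$.

This condition restricts both how much agents benefit from resources and which resources they like. Only the first restriction is needed to exclude the conflict just described, and the second can be severe. Suppose that a planner collects rankings and converts them into Borda scores, or lets everyone approve the same number of resources. Then no agent has stronger preferences than another. Yet, once initial utilities differ, such utilities are diminishing only if they are all identical.

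The always satisfiable relaxation min-EF1-init of Boehmer and Kreisel does not fill this gap. For instance, if each resource is disapproved by at least one of the poorest agents, it excuses any envy of a richer agent toward a poorer one.

This leads to our question: *How well can initial disparities be leveled if we restrict only the strength of the agents' preferences and leave their tastes arbitrary?*

### 1.1 Our Contributions

We consider additive utilities and complete allocations, and measure envy by the number $k$ of resources that must be removed from the envied bundle (EF$k$-init). Utilities are *rank-diminishing* if, for every $\ell$, a poorer agent values her $\ell$-th best resource at least as highly as a richer agent values hers. *Tail-diminishing* utilities only require the corresponding inequality for the total value of the $\ell$ worst resources. With $t$ denoting the number of distinct initial utilities, we obtain the following picture.

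| Utilities | Smallest $k$ that can be guaranteed | Reference |
|---|---|---|
| diminishing | $1$ | Boehmer and Kreisel (2026) |
| rank-diminishing | $\Theta(\sqrt n)$ | Theorems 3.2 and 4.1 |
| tail-diminishing | $O(t^{7/2}\sqrt n)$, and $\Omega(\sqrt n)$ already for $t=2$ | Theorems 3.2 and 5.1 |
| normalized | $1$ for $n=2$, unbounded for $n=3$ | Proposition 3.1 |

Section 3 contains the negative results. There, we also show that it is NP-hard to distinguish $k=0$ from $k=\Omega(\sqrt n)$, even if all agents approve equally many resources. This settles the complexity of EF1-init for 0/1 utilities, which Boehmer and Kreisel left open.

Section 4 proves our main result, the upper bound for rank-diminishing utilities. The loss of $O(\sqrt n)$ resources arises only between agents with different initial utilities: among equals, our allocation is EF1. The tool behind this, the Base Auction Lemma, also has a consequence for the classical setting. For all additive utilities, some EF1 allocation is at the same time a consensus division up to $O(\sqrt n)$ resources.

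Section 5 treats tail-diminishing utilities. At the price of a dependence on $t$, we eliminate all envy toward richer agents, again keeping EF1 among equals.

### 1.2 Related Work

The model and the notions EF-init and EF1-init are due to Boehmer and Kreisel (2026). Their non-existence and hardness constructions for EF1-init use richer agents with larger values for individual resources, so they do not apply to rank-diminishing utilities. Unequal starting positions also arise in the completion problems of Prakash HV et al. (2025) and Deligkas et al. (2025), who study classical fairness notions.

Our methods build on discrepancy theory (Spencer, 1985; Doerr and Srivastav, 2003; Lovett and Meka, 2015). Manurangsi and Suksompong (2022) used it to obtain consensus divisions and envy-free allocations for groups up to $O(\sqrt n)$ resources, together with lower bounds and hardness results. We borrow their device of balancing the number of large resources and the value of small ones. Manurangsi and Meka (2026) proved a discrepancy bound for equal shares with color-specific constraints, and a lower bound based on repeated Hadamard columns. We adapt both. Connor et al. (2026) applied these results to obtain a $\Theta(\sqrt n)$ bound for envy under externalities.

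These three works give all bundles the same target share. Their guarantees do not transfer by encoding initial utilities as extra resources, since those could be reallocated or removed. We need unequal shares, chosen so that all agents agree that the initial gaps are closed.

Finally, fairness with respect to several valuations at once is studied by Bu et al. (2023) and Barman et al. (2025). Dupré la Tour (2026) combines approximate consensus with approximate envy-freeness, up to discrepancy-type errors. The Base Auction Lemma combines approximate consensus with exact EF1.

## 2 Preliminaries

Let $A=[n]$ be a set of agents and $R$ a set of $m$ indivisible resources. Each agent $i$ has a nonnegative additive utility function $u_i$ with $u_i(R)>0$. An allocation $(X_1,\dots,X_n)$ consists of disjoint bundles and is *complete* if they cover $R$. We write $u_i^{-k}(X)$ for agent $i$'s value of $X$ after deleting the $\min\{k,|X|\}$ resources of $X$ that she values most. An allocation is *EF1 among* a set of agents if $u_i(X_i)\ge u_i^{-1}(X_j)$ for all $i,j$ in this set. For algorithmic statements, all input numbers are rational and encoded in binary.

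**Initial Utilities.** Agent $i$ has an initial utility $b_i\ge0$ and is *poorer* than $j$ if $b_i<b_j$. Agents with equal initial utility form a *level*. The levels $L_1,\dots,L_t$ have sizes $n_1,\dots,n_t$ and initial utilities $\beta_1<\dots<\beta_t$. We set $\delta_h:=\beta_{h+1}-\beta_h$ and $A_h:=L_1\cup\dots\cup L_h$.

**Definition 2.1.** For an integer $k\ge 0$, agent $i$ *does not envy $j$ under EF$k$-init* if $X_j=\emptyset$ or
$$b_i+u_i(X_i)\ge b_j+u_i^{-k}(X_j).$$
An allocation is *EF$k$-init* if this holds for all $i,j\in A$.

The cases $k=0$ and $k=1$ are EF-init and EF1-init.

**Scoring Vectors.** The *scoring vector* $s_i(1)\ge\dots\ge s_i(m)$ of agent $i$ lists her values for the resources in sorted order. We set $s_i(\ell):=0$ for $\ell>m$.

**Definition 2.2.** Utilities are

- *rank-diminishing* if $b_i<b_j$ implies $s_i(\ell)\ge s_j(\ell)$ for all $\ell$;
- *tail-diminishing* if $b_i<b_j$ implies $\sum_{\ell>q}s_i(\ell)\ge\sum_{\ell>q}s_j(\ell)$ for all integers $q\ge0$;
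- *normalized* if $u_i(R)$ is the same for all agents.

Diminishing utilities are rank-diminishing, and rank-diminishing utilities are tail-diminishing. If all agents share a scoring vector, utilities are rank-diminishing for all rankings and all initial utilities.

## 3 Limits of Leveling under Different Tastes

**Normalized Utilities.** The usual way to equalize the strength of preferences is to normalize them. This suffices for two agents but not for three.

**Proposition 3.1.**

1. If $n=2$, $b_1\le b_2$, and $u_1(R)\ge u_2(R)$, then a complete EF1-init allocation exists.
2. For every $k$, there is an instance with three agents and normalized utilities that has no complete EF$k$-init allocation.

*Proof.* (1) Let $d:=b_2-b_1$. Resources that neither agent values can be given to agent 1 and ignored. As in the adjusted winner procedure (Brams and Taylor, 1996), sort the others by nondecreasing ratio $\rho(r):=u_2(r)/u_1(r)\in[0,\infty]$. Let $X_1$ be the shortest prefix such that agent 1 does not envy agent 2 under EF1-init when $X_2=R\setminus X_1$.

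If $X_1=\emptyset$, we are done. Otherwise, let $r$ be the last resource of $X_1$ and let $Y:=X_1\setminus\{r\}$. By minimality, $u_1(Y)-u_1(X_2)<d$. It suffices to show that $u_2(Y)-u_2(X_2)\le d$.

If $\rho(r)\le1$, then $u_2(Y)-u_2(X_2)\le\rho(r)\,(u_1(Y)-u_1(X_2))\le d$. If $\rho(r)>1$, then $w:=u_1-u_2$ is nonpositive on $X_2\cup\{r\}$. As $w(R)\ge0$, we get $w(Y)\ge0\ge w(X_2)$, and so $u_2(Y)-u_2(X_2)\le u_1(Y)-u_1(X_2)<d$.

(2) Let $m=6k+3$. Agents 1 and 2 have initial utility $0$. They value one resource $r^*$ at $m+1$ and every other resource at $1$. Agent 3 has initial utility $4k+2$ and values every resource at $2$. All agents value $R$ at $2m$.

In a complete EF$k$-init allocation, agent 3 requires $|X_i|\le|X_3|+3k+1$ for $i\in\{1,2\}$. Hence $X_3\ne\emptyset$. An agent $i\in\{1,2\}$ with $r^*\notin X_i$ then requires $|X_i|\ge4k+2+|X_3|-k$, a contradiction. ∎

In this example, the poorer agents value their $q$ best resources at least as highly as agent 3 values hers, for every $q$. Thus, the tail sums in Definition 2.2 cannot be replaced by sums of the best resources.

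**A Common Scoring Vector.** Next, we show that differences in taste alone can rule out EF1-init.

**Theorem 3.2.** There is a constant $c>0$ such that, for every sufficiently large $n$, some instance with $n$ agents, two levels, and a common scoring vector has no complete EF$k$-init allocation for any $k\le c\sqrt n$. The scoring vector can be chosen to be Borda or to be $m/2$-approval. The statement remains true if all bundles with at most $k$ resources are exempt from envy.

The last sentence shows that the bound does not hinge on exempting only empty bundles in Definition 2.1.

*Proof.* Let $N$ be the largest power of two with $6N\le n$, and let $H$ be an $N\times N$ Hadamard matrix whose first row is all ones. There are $N$ types of resources with $N$ copies each, so $m=N^2$. The scoring vector is either $s(\ell)=(m-\ell)/m$ or the indicator of $\ell\le m/2$. Let $\mu\le1$ be its mean.

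There are $2N$ poor agents with initial utility $0$ and a common ranking. All other agents are rich and have initial utility $d:=\mu N/2+1$. For each row $a\ge2$ and sign $\sigma\in\{-1,1\}$, exactly half of the resources have a type $e$ with $H_{ae}=\sigma$. We add two rich agents who rank this half on top and who order each half in mutually opposite ways. The average of their values for a resource of type $e$ is $\mu+\gamma\sigma H_{ae}$, where $\gamma=1/4$ for Borda and $\gamma=1/2$ for approval. We duplicate rich agents until there are $n$ agents. Fewer than $10N$ agents are rich.

Consider a complete EF$k$-init allocation, allowing the additional exemption. We show that $k=\Omega(\sqrt N)$, so we may assume $k\le N/20$. Some poor agent has utility at most $\mu N/2<d$. Hence every rich agent holds at most $k$ resources. The bundle of some poor agent therefore contains a set $X$ of exactly $N/2-5k>k$ resources.

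Let $z\in\mathbb Z^N$ count the types in $X$, and let $v:=z-\frac12\mathbf 1$. Then $\|Hv\|_2^2=N\|v\|_2^2\ge N^2/4$, while $(Hv)_1^2=25k^2\le N^2/16$. Thus, some row $a\ge2$ satisfies $|(Hz)_a|=|(Hv)_a|\ge\sqrt{3N}/4$. One of the rich agents $i$ associated with this row has
$$u_i(X)\ge\mu|X|+\frac{\sqrt{3N}}{16}\ge d-1-5k+\frac{\sqrt{3N}}{16}.$$
All values are at most $1$, so the absence of envy requires $u_i(X)-k\le d+k$. It follows that $7k+1\ge\sqrt{3N}/16$. ∎

**Computational Complexity.** The same order of magnitude is a computational barrier, even on instances where envy can be avoided entirely.

**Theorem 3.3.** There is a constant $c>0$ such that it is NP-hard to distinguish instances with a complete EF-init allocation from instances without a complete EF$k$-init allocation for $k=\lceil c\sqrt n\rceil$. This holds for two levels and 0/1 utilities where all agents approve equally many resources. In particular, deciding whether a complete EF1-init allocation exists is NP-complete for such instances.

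For a coloring $\chi:V\to\{-1,1\}$, write $\chi(S):=\sum_{v\in S}\chi(v)$. The *discrepancy* of a family of subsets of $V$ is $\min_\chi\max_S|\chi(S)|$. Charikar et al. (2011) proved that, for $O(N)$ subsets of an $N$-element set, it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt N)$. The main step of our reduction equalizes the sizes of the sets.

*Proof.* Take such a family on a set $V$. We may assume that all its sets have even size, as otherwise the discrepancy is not $0$. Let $M\in\{N+1,N+2\}$ be even. Add two disjoint ordered sets $W=\{0,\dots,M-1\}$ and $W'$, each with $M$ new elements. For even $\ell\in\{0,\dots,M-2\}$, define the subsets
$$I_\ell:=\{0,\dots,\ell-1\},\qquad J_\ell:=\{\ell,\dots,2\ell-1\}\bmod M$$
of $W$, and let $P_\ell$ consist of the first $M-\ell$ elements of $W'$. The new family contains $W$, all sets $I_\ell\cup P_\ell$ and $J_\ell\cup P_\ell$, and the set $S\cup P_{|S|}$ for each original set $S$. It has $\Theta(N)$ sets, all of size $M$.

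A coloring of discrepancy $0$ extends to the new family by alternating signs on $W$ and on $W'$. Conversely, suppose that $|\chi(\cdot)|\le\Delta$ on all new sets. Then $|\chi(I_\ell)-\chi(J_\ell)|\le2\Delta$. Moreover, $\chi(I_\ell)+\chi(J_\ell)-\chi(I_{2\ell\bmod M})$ equals $0$ or $\chi(W)$. Hence
$$2|\chi(I_\ell)|\le|\chi(I_{2\ell\bmod M})|+3\Delta .$$
Choosing $\ell$ to maximize the left side shows that $|\chi(I_\ell)|\le3\Delta$ for all even $\ell$. Since $|\chi(S)-\chi(I_{|S|})|\le2\Delta$, the original discrepancy is at most $5\Delta$.

Now let $R:=V\cup W\cup W'$. Two poor agents with initial utility $0$ approve $W$. For each new set, one rich agent with initial utility $M/2+1$ approves that set. If the original discrepancy is $0$, giving the two color classes to the poor agents is EF-init.

Conversely, in any complete EF$k$-init allocation, some poor agent has utility at most $M/2$, so the rich agents receive nothing. Each of the two poor bundles then contains at most $M/2+1+k$ elements of each new set. This gives a coloring with $\Delta\le2k+2$, so the original discrepancy is at most $10k+10$. As $n=\Theta(N)$, the hardness follows for sufficiently small $c$. Membership in NP is immediate. ∎

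## 4 A Tight Guarantee for Rank-Diminishing Utilities

We now match the lower bound of Theorem 3.2 for any number of levels.

**Theorem 4.1.** Every instance with additive rank-diminishing utilities has a complete allocation that is EF1 among the agents of each level and EF$k$-init for $k=O(\sqrt n)$. Such an allocation can be computed in expected polynomial time.

**Idea.** We first assign each agent a share $x\in[0,1]$ and then give her a bundle that resembles an $x$-fraction of $R$ in everybody's eyes. Proposition 3.1 shows that $x\cdot u_i(R)$ is the wrong estimate for the value of such a bundle, as a few large resources may dominate $u_i(R)$. We therefore discard a number of agent $i$'s best resources that is of order $\sqrt n/x$, and take an $x$-fraction of the remaining value. This estimate depends only on her scoring vector, and it grows at least as fast in $x$ for poorer agents. This allows us to choose shares that all agents accept.

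To obtain EF1 within a level, we hold back a few valuable resources and use them as a currency in which the agents bid for almost equal bundles.

### 4.1 Notation and Tools

For real $y,\tau\ge0$, let
$$T_i(y):=\int_y^\infty s_i(\lceil z\rceil)\,dz,\qquad U_i(\tau):=\sum_{r\in R}\min\{u_i(r),\tau\}.$$
The function $T_i$ linearly interpolates the tail sums of $s_i$. Since $U_i(\tau)=\int_0^\infty\min\{s_i(\lceil z\rceil),\tau\}\,dz$, we have
$$U_i(\tau)\le T_i(y)+y\tau, \tag{1}$$
with equality if $y>0$ and $\tau=s_i(\lceil y\rceil)$. For $a>0$ and $x\ge0$, our estimate for the value of a share $x$ is
$$F_i^a(x):=x\,T_i(a/x)=\max_{\tau\ge0}\big(xU_i(\tau)-a\tau\big), \tag{2}$$
where $T_i(a/0):=0$. The maximum is attained in $\{0,s_i(1),\dots,s_i(m)\}$. Hence $F_i^a$ is convex, nondecreasing, unbounded, and piecewise linear with at most $m+1$ pieces.

We can also write $F_i^a(x)=\sum_\ell w_\ell(x)s_i(\ell)$, where $w_\ell(x)$ is $x$ times the length of $[\ell-1,\ell]\cap[a/x,\infty)$. Each $w_\ell$ is nondecreasing and independent of $i$. For rank-diminishing utilities, this gives
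$$F_i^a(x)-F_i^a(x')\ge F_j^a(x)-F_j^a(x')\qquad\text{if }b_i<b_j\text{ and }x\ge x'. \tag{3}$$

A *test* on $Q\subseteq R$ is an additive function $\varphi$ with $\varphi(r)\in[0,1]$ for all $r\in Q$. The first lemma shows that three tests per agent suffice to make our estimate accurate.

**Lemma 4.2.** Let $i\in A$ and $x\in(0,1]$, and let $a,E\ge1$ be integers. There are three efficiently computable tests on $R$ such that every bundle $X$ with $|\varphi(X)-x\varphi(R)|\le E$ for these three tests satisfies
$$u_i(X)\ge F_i^E(x)\qquad\text{and}\qquad u_i^{-(a+3E+1)}(X)\le F_i^a(x).$$

*Proof.* For $\tau>0$, let $\varphi_\tau(r):=\min\{u_i(r),\tau\}/\tau$, and let $\varphi_0:=0$. The first test is $\varphi_\tau$ for $\tau:=s_i(\lceil E/x\rceil)$. It satisfies
$$u_i\ge\tau\varphi_\tau\qquad\text{and}\qquad\tau\big(x\varphi_\tau(R)-E\big)=F_i^E(x), \tag{4}$$
which gives the first inequality.

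Let $y:=(a+2E)/x$ and $\tau':=s_i(\lceil y\rceil)$, and let $Y$ consist of agent $i$'s $\min\{\lceil y\rceil,m\}$ best resources. The other two tests are $\varphi_{\tau'}$ and the indicator of $Y$. We have $|X\cap Y|\le x(y+1)+E\le a+3E+1$, so it suffices to bound $u_i(X\setminus Y)$.

If $\tau'=0$, this value is $0$. Otherwise $|Y|\ge y$, so $|X\cap Y|\ge a+E$, and
$$u_i(X\setminus Y)=\tau'\big(\varphi_{\tau'}(X)-|X\cap Y|\big)\le xU_i(\tau')-a\tau'\le F_i^a(x).\qquad∎$$

The tests depend on the share, so different levels need different tests. The next lemma handles this. For equal shares, it is Theorem 5.4 of Manurangsi and Meka (2026), whose recursive approach we follow.

**Lemma 4.3.** There is an absolute constant $C\ge1$ with the following property. Let $y_1,\dots,y_p\ge0$ sum to $1$, and let each $h\in[p]$ have at most $N$ tests on $Q$. In expected polynomial time, one can partition $Q$ into $Q_1,\dots,Q_p$ such that $Q_h=\emptyset$ if $y_h=0$, and
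$$|\varphi(Q_h)-y_h\varphi(Q)|\le C\sqrt N\qquad\text{for every test }\varphi\text{ of }h.$$

We use the partial coloring theorem of Lovett and Meka (2015, Theorem 4 of the arXiv version). Its input consists of vectors $v_\ell\in\mathbb R^V$, a point $z\in[-1,1]^V$, a small $\varepsilon>0$, and thresholds $c_\ell\ge0$ with $\sum_\ell e^{-c_\ell^2/16}\le V/16$. In expected time polynomial in the input size and $1/\varepsilon$, it finds $z'\in[-1,1]^V$ such that $|\langle v_\ell,z'-z\rangle|\le c_\ell\|v_\ell\|_2$ for all $\ell$ and at least half of the coordinates of $z'$ have absolute value at least $1-\varepsilon$.

*Proof.* **Step 1 (two parts).** We first show that, for a list of tests $\varphi_1,\varphi_2,\dots$ on $Q\neq\emptyset$ and $y\in[0,1]$, one can find $S\subseteq Q$ with
$$|\varphi_\ell(S)-y\varphi_\ell(Q)|\le C_0\sqrt\ell\qquad\text{for all }\ell,$$
where $C_0$ is an absolute constant.

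Start with $z=(2y-1)\mathbf1$ and a sufficiently small $\varepsilon=\Theta(1/|Q|)$. Call a coordinate *free* if its absolute value is below $1-\varepsilon$. While there are $V\ge32$ free coordinates, apply the partial coloring theorem to them. With $\ell_0:=\lfloor V/32\rfloor$, use $c_\ell=0$ for $\ell\le\ell_0$ and $c_\ell=\sqrt{32\ln(\ell/\ell_0)}$ otherwise. This is allowed because $\ell_0+\sum_{\ell>\ell_0}(\ell_0/\ell)^2\le2\ell_0\le V/16$.

The value $\langle\varphi_\ell,z\rangle$ changes only if $V<32\ell$, and then by at most
$$\sqrt{32V\ln(64\ell/V)}\le16(V\ell)^{1/4}.$$
Since $V$ at least halves in each iteration, these changes sum to $O(\sqrt\ell)$. Rounding each coordinate to a nearest sign adds $O(1)$. Let $S$ be the set of positive coordinates.

**Step 2 (recursion).** Discard zero shares and sort the others in nonincreasing order. Write $y(I):=\sum_{h\in I}y_h$. Starting with all indices and the pool $Q$, split each index set $I$ with $|I|\ge2$ into its shortest prefix $I'$ with $y(I')\ge y(I)/3$ and the nonempty rest $I''$. List the tests of $I$ in index order, and use Step 1 to split the pool $Q_I$ in proportion $y(I'):y(I'')$.

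We have $y(I'')\le\frac23y(I)$. Also, either $|I'|=1$ or $y(I')\le\frac23y(I)$, and in the latter case $y(I')\le2y(I'')$. Let $h$ lie in the part $J\in\{I',I''\}$. Its position within $J$ is at most $y(J)/y_h$. If $J=I''$, it is preceded by a further $|I'|\le2y(J)/y_h$ indices. Thus, every test $\varphi$ of $h$ is among the first $3Ny(J)/y_h$ tests in the list, and
$$\left|\frac{y_h}{y(J)}\varphi(Q_J)-\frac{y_h}{y(I)}\varphi(Q_I)\right|\le C_0\sqrt{3N}\sqrt{\frac{y_h}{y(J)}}.$$
Sum this inequality along the path from the full index set to $\{h\}$. Every set on the path has mass at least $y_h$, and every step except possibly the last multiplies the mass by at most $2/3$. The total error is therefore at most $C_0\sqrt{3N}\big(1+\sum_{d\ge0}(2/3)^{d/2}\big)=O(\sqrt N)$. ∎

We choose the shares by a continuous version of the level-by-level activation of Boehmer and Kreisel (2026). Below, $\Gamma_h(x,x')$ measures the advantage of share $x$ over share $x'$.

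**Lemma 4.4.** For each $h<t$, let $\Gamma_h(x,x')$ be continuous on $\{x\ge x'\ge0\}$ with $\Gamma_h(x',x')=0$. Assume that, as a function of $x$, it is nondecreasing, unbounded, and strictly increasing where it is positive. Then there are shares $x_1\ge\dots\ge x_t\ge0$ with $\sum_hn_hx_h=1$ such that, for all $h<t$,
$$\Gamma_h(x_h,x_{h+1})\le\delta_h,\quad\text{with equality if }x_{h+1}>0. \tag{5}$$

*Proof.* Let $\lambda_h(x')$ be the unique $x>x'$ with $\Gamma_h(x,x')=\delta_h$. By continuity and strict monotonicity, $\lambda_h$ is continuous.

We move the shares in $t$ phases. In phase $g$, the share $x_g$ increases from $0$ to $\lambda_g(0)$, or without bound if $g=t$. Meanwhile, $x_h=0$ for $h>g$ and $x_h=\lambda_h(x_{h+1})$ for $h<g$. Each phase ends where the next one starts, and (5) holds throughout. The sum $\sum_hn_hx_h$ is continuous, starts at $0$, and is unbounded, so it attains the value $1$. ∎

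### 4.2 The Base Auction Lemma

The following lemma serves one level. It gives each of its agents approximately a $\xi$-fraction of a pool $Q$, as measured by a given family of tests, and guarantees exact EF1 among them. It holds for all additive utilities. Theorem 4.1 needs only the case $\xi=1/p$ and $D=0$; the general form is used in Section 5.

**Lemma 4.5 (Base Auction Lemma).** Consider a set $P$ of $p$ agents, a pool $Q\subseteq R$, at most $N$ tests on $Q$, a number $0<\xi\le1/p$, and integers $D\ge0$ and $K\ge C\sqrt{N+p}$. There are a set $S\subseteq Q$ with $|Q\setminus S|\le p(D+2K)$ and a partition of $Q$ into bundles $(X_i)_{i\in P}$ and a remainder $Q'\subseteq S$, where $Q'=\emptyset$ if $\xi=1/p$, with the following properties.

**(a)** The bundles are EF1 among $P$.

**(b)** For every test $\varphi$ and every $i\in P$,
$$|\varphi(X_i)-\xi\varphi(S)|\le D+5K\qquad\text{and}\qquad|\varphi(Q')-(1-p\xi)\varphi(S)|\le K.$$

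**(c)** For every $i\in P$, with $\tau_i:=\max_{r\in S}u_i(r)$ (and $\tau_i:=0$ if $S=\emptyset$),
$$u_i(X_i)\ge\xi u_i(S)+(D-K)\tau_i\qquad\text{and}\qquad u_i(Q')\le(1-p\xi)u_i(S)+K\tau_i.$$

These sets can be computed in expected time polynomial in the input size, $D$, and $K$.

The auction in the proof is a deferred acceptance procedure with discrete salaries (Gale and Shapley, 1962; Crawford and Knoer, 1981). Its last step combines envy-cycle elimination (Lipton et al., 2004) with round-robin, as in Biswas and Barman (2018).

*Proof.* **Step 1 (reserve).** Let the agents of $P$ pick from $Q$ by round-robin for $\Lambda:=D+2K$ rounds, each always taking a most valuable available resource. A turn is void if nothing is left. Let $S$ be the set of unpicked resources. Let $Z_i(q)$ contain agent $i$'s picks in her first $q$ turns, and let $G_i(q):=u_i(Z_i(q))$. For all $i,j\in P$ and $q\in[\Lambda]$,
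$$G_i(q)-G_i(q-1)\ge\tau_i\qquad\text{and}\qquad u_i^{-1}(Z_j(q))\le G_i(q-1). \tag{6}$$
The first inequality holds because all of $S$ was available in every turn. The second holds because $i$'s turn in each round precedes $j$'s turn in the next round.

**Step 2 (bases).** Use Lemma 4.3 to split $S$ into $p$ *bases* with share $\xi$ each and a remainder $Q'$ with share $1-p\xi$. For every part, use the given tests and the tests $u_i/\tau_i$ for all $i\in P$ with $\tau_i>0$. This proves all claims about $Q'$. Moreover, every base $B$ satisfies
$$|\varphi(B)-\xi\varphi(S)|\le K\qquad\text{and}\qquad|u_i(B)-\xi u_i(S)|\le K\tau_i \tag{7}$$
for all given tests $\varphi$ and all $i\in P$.

**Step 3 (auction).** An *offer* is a pair $(B,q)$ of a base and an integer $q$ with $D<q\le\Lambda$. To agent $i$, it represents the bundle $B\cup Z_i(q)$ and is worth $u_i(B)+G_i(q)$. It is *acceptable* to her if it is worth at least
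$$\theta_i:=\max_{B'}u_i(B')+G_i(D),$$
where the maximum ranges over all bases. By (7), her values for two bases differ by at most $2K\tau_i$. By (6), $G_i(\Lambda)-G_i(D)\ge2K\tau_i$. Hence every offer $(B,\Lambda)$ is acceptable to every agent.

Each base has a list of proposals. It first offers $q=D+1$ to each agent in turn, then $q=D+2$ to each agent, and so on. While some base is not held by an agent, it makes its next proposal. Each agent holds the best acceptable offer she has received so far, and releases her previous base when she switches.

A base $B$ that is not held cannot have exhausted its list. Otherwise, all $p$ agents would have received the acceptable offer $(B,\Lambda)$ and would hold distinct bases other than $B$. Thus, after at most $2Kp^2$ proposals, each agent $i$ holds an offer $(B_i,q_i)$. Give her the bundle $Y_i:=B_i\cup Z_i(q_i)$. These bundles are disjoint, and $u_i(Y_i)\ge\theta_i$.

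We claim that, for all $i,j\in P$,
$$u_i(Y_i)\ge u_i(B_j)+G_i(q_j-1).$$
If $q_j=D+1$, the right side is at most $\theta_i$. Otherwise, agent $i$ has received the offer $(B_j,q_j-1)$, which was either unacceptable or no better than her final offer. This proves the claim. By (6), the right side is at least $u_i^{-1}(Y_j)$, so the bundles $(Y_i)_{i\in P}$ are EF1.

**Step 4 (completion).** Draw an arc from $i$ to $j$ if $i$ strictly prefers $j$'s bundle to her own. Rotate bundles along cycles until this graph is acyclic. This takes polynomial time, preserves EF1, and lowers no agent's utility.

At most $2Kp$ reserved resources are still unallocated. Distribute them by round-robin in an order in which $i$ precedes $j$ whenever there is an arc from $i$ to $j$. Call the resulting bundles $X_i$.

If $i$ precedes $j$, she values her new resources at least as much as those of $j$, so EF1 from $i$ to $j$ persists. Otherwise, there was no arc from $i$ to $j$, and she values her new resources at least as much as those of $j$ without his first pick. This proves (a).

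Each $X_i$ consists of one base and at most $\Lambda+2K=D+4K$ other resources. Together with (7), this proves (b). Finally, (6) and (7) give $u_i(X_i)\ge\theta_i\ge\xi u_i(S)-K\tau_i+D\tau_i$, which proves (c). ∎

### 4.3 Assembling the Allocation

*Proof of Theorem 4.1.* Let $K:=\lceil C\sqrt{4n}\rceil$, $E:=8K$, and $k:=4E+1$, and write $F_i:=F_i^E$. Choose shares by Lemma 4.4 with
$$\Gamma_h(x,x'):=\min_{i\in A_h}\big(F_i(x)-F_i(x')\big).$$
The lemma applies because each $F_i$ is continuous, convex, nondecreasing, and unbounded.

For each level $h$ with $x_h>0$, take the $3n$ tests that Lemma 4.2 provides for all agents in $A$, with $x=x_h$ and $a=E$. Use Lemma 4.3 to split $R$ into pools $Q_h$ with shares $n_hx_h$. If $x_h>0$, divide $Q_h$ among $L_h$ by Lemma 4.5, using these tests, $\xi=1/n_h$, and $D=0$. The resulting allocation is complete and EF1 within each level.

For $j\in L_h$ and a test $\varphi$ of level $h$, with $S$ as in Lemma 4.5,
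$$|\varphi(X_j)-x_h\varphi(R)|\le\Big|\varphi(X_j)-\frac{\varphi(S)}{n_h}\Big|+\frac{|Q_h\setminus S|}{n_h}+\frac{|\varphi(Q_h)-n_hx_h\varphi(R)|}{n_h}\le5K+2K+K=E.$$
Lemma 4.2 now gives
$$u_i^{-k}(X_j)\le F_i(x_h)\le u_i(X_j)\qquad\text{for all }i\in A\text{ and }j\in L_h. \tag{8}$$
This also holds if $x_h=0$, since then $X_j=\emptyset$.

It remains to consider $i\in L_h$ and $j\in L_g$ with $g\ne h$ and $X_j\ne\emptyset$.

**Case 1 ($h<g$).** As $x_g>0$, condition (5) holds with equality at all levels below $g$. Since $i\in A_f$ for $f\ge h$, inequality (8) gives
$$u_i(X_i)-u_i^{-k}(X_j)\ge\sum_{f=h}^{g-1}\big(F_i(x_f)-F_i(x_{f+1})\big)\ge\sum_{f=h}^{g-1}\delta_f=b_j-b_i.$$

**Case 2 ($h>g$).** For $f<h$, every agent in $A_f$ is poorer than $i$. By (3) and (5), $F_i(x_f)-F_i(x_{f+1})\le\Gamma_f(x_f,x_{f+1})\le\delta_f$. Hence
$$u_i^{-k}(X_j)-u_i(X_i)\le F_i(x_g)-F_i(x_h)\le\sum_{f=g}^{h-1}\delta_f=b_i-b_j.$$

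In both cases, $i$ does not envy $j$ under EF$k$-init.

**Running time.** It remains to compute the shares. In Lemma 4.4, we have $\lambda_h(x')=\max_{i\in A_h}F_i^{-1}(F_i(x')+\delta_h)$. This function is nondecreasing and piecewise linear, with polynomially many pieces that can be listed explicitly. When nondecreasing piecewise linear functions are composed, their numbers of pieces at most add up. Thus, the path in Lemma 4.4 consists of polynomially many line segments. Their coefficients arise from at most $t$ compositions of affine maps and so have polynomial encoding length. We can therefore find a point with $\sum_hn_hx_h=1$ exactly in polynomial time. ∎

With a single level, all additive utilities are rank-diminishing. Inequality (8) then adds EF1 to the consensus division guarantee of Manurangsi and Suksompong (2022) for $n$ bundles.

**Corollary 4.6.** For $n$ agents with arbitrary nonnegative additive utilities and no initial utilities, one can compute in expected polynomial time a complete EF1 allocation with $u_i(X_j)\ge u_i^{-k}(X_{j'})$ for all agents $i,j,j'$, where $k=O(\sqrt n)$.

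## 5 Eliminating Envy Toward Richer Agents

Theorem 4.1 allows some envy in both directions between levels. A planner who aims at equality of outcome may want poorer agents to be compensated in full. We show that this is possible, even for tail-diminishing utilities.

**Theorem 5.1.** Every instance with additive tail-diminishing utilities and $t$ levels has a complete allocation such that

1. no agent envies a strictly richer agent under EF-init,
2. the allocation is EF1 among the agents of each level, and
3. the allocation is EF$k$-init for $k=O(t^{7/2}\sqrt n)$.

The first two properties imply condition (C1) of min-EF1-init, which requires EF1-init toward all weakly richer agents. By Theorem 3.2, the bound on $k$ is asymptotically optimal for instances with at most a fixed number $t\ge2$ of levels.

**Idea.** We serve the levels from poorest to richest, each from the remainder left by the previous one. Each level thus chooses its reserve before richer agents receive anything. The parameter $D$ of Lemma 4.5 gives it a margin that covers all later errors.

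*Proof.* Set
$$K:=\lceil C\sqrt{5nt}\rceil,\qquad D_h:=7(t-h)K,\qquad E:=14t^2K,\qquad k:=(t+3)E+1.$$
Choose shares by Lemma 4.4 with
$$\Gamma_h(x,x'):=(x-x')\min_{i\in A_h}T_i(E/x).$$
The lemma applies because $T_i(E/x)$ is continuous and nondecreasing in $x$ and tends to $u_i(R)>0$.

Call level $h$ *active* if $x_h>0$, and let $M_h:=\sum_{f\ge h}n_fx_f$. The *reference tests* are the at most $3nt$ tests of Lemma 4.2 for all agents and all positive shares $x_h$, with $a=tE$.

Start with $Q_1:=R$. For each active level $h$ in increasing order, apply Lemma 4.5 to $L_h$ and $Q_h$ with $\xi=x_h/M_h$ and $D=D_h$. Denote the resulting set $S$ by $S_h$ and the remainder by $Q_{h+1}$. In this call, use all reference tests and the tests $u_i/\tau_i$ of all previously served agents with $\tau_i>0$. The latter are tests on $Q_h$ because $Q_h$ is contained in all earlier sets $S_f$. There are at most $3nt+n$ tests, so $K$ is large enough.

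At the last active level, $\xi=1/n_h$. Hence the allocation is complete, and inactive levels receive nothing. Property 2 follows from Lemma 4.5(a).

**Tracking the errors.** For a test $\varphi$, let $\mu_h:=\varphi(S_h)/M_h$. If $\varphi$ is used at level $h$, then Lemma 4.5(b) gives $|\varphi(Q_{h+1})-M_{h+1}\mu_h|\le K$. For reference tests, this also holds for $h=0$ with $\mu_0:=\varphi(R)$.

Let $g>h$ be active. Then $n_{h+1}x_g\le M_{h+1}$ and $|Q_{h+1}\setminus S_{h+1}|\le n_{h+1}(D_{h+1}+2K)$. As $D_{h+1}+3K\le7tK$, we obtain
$$-7tK\le x_g(\mu_{h+1}-\mu_h)\le K. \tag{9}$$
In addition, for $j\in L_g$ and every test used at level $g$,
$$|\varphi(X_j)-x_g\mu_g|\le D_g+5K\le7tK. \tag{10}$$
For a reference test, summing (9) over $h=0,\dots,g-1$ and then using (10) yields
$$|x_g\mu_g-x_g\varphi(R)|\le7t^2K\qquad\text{and}\qquad|\varphi(X_j)-x_g\varphi(R)|\le E.$$
Together with (4) and Lemma 4.2, this shows that, for all $i\in A$, all active $g$, and all $j\in L_g$,
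$$\frac{u_i(S_g)}{M_g}\ge T_i(E/x_g),\qquad u_i(X_j)\ge F_i^E(x_g),\qquad u_i^{-k}(X_j)\le F_i^{tE}(x_g). \tag{11}$$
The last two inequalities hold trivially for inactive levels.

Now let $i\in L_h$ and $j\in L_g$ with $g\neq h$ and $X_j\ne\emptyset$. Then $g$ is active.

**Case 1 ($h<g$).** We claim that
$$u_i(X_j)\le x_g\frac{u_i(S_h)}{M_h}+(D_h-K)\tau_i. \tag{12}$$
This is clear if $\tau_i=0$, since $X_j\subseteq S_h$. Otherwise, consider $\varphi=u_i/\tau_i$. The upper bound in (9) holds at level $h$ by Lemma 4.5(c). It holds at levels $h+1,\dots,g-1$ because $\varphi$ is used there. With (10), we get
$$\varphi(X_j)\le x_g\mu_h+(g-h)K+D_g+5K\le x_g\mu_h+D_h-K,$$
which proves (12).

Subtract (12) from the lower bound on $u_i(X_i)$ in Lemma 4.5(c). Using (11), the monotonicity of $T_i$, and (5), we obtain
$$u_i(X_i)-u_i(X_j)\ge(x_h-x_g)\,T_i(E/x_h)\ge\sum_{f=h}^{g-1}(x_f-x_{f+1})\,T_i(E/x_f)\ge\sum_{f=h}^{g-1}\delta_f=b_j-b_i.$$
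This proves property 1.

**Case 2 ($h>g$).** Let $g\le f<h$. Since utilities are tail-diminishing, $T_i\le T_{i'}$ for all $i'\in A_f$. If $x_f>0$, then (1) and (5) give, for every $\tau\ge0$,
$$(x_f-x_{f+1})U_i(\tau)\le(x_f-x_{f+1})\Big(T_i(E/x_f)+\frac{E\tau}{x_f}\Big)\le\delta_f+E\tau.$$
If $x_f=0$, the left side is $0$ and the resulting bound holds as well. Summing over the at most $t-1$ values of $f$ yields
$$x_gU_i(\tau)-tE\tau\le b_i-b_j+x_hU_i(\tau)-E\tau.$$
Maximizing over $\tau$ and using (2) and (11), we conclude that
$$u_i^{-k}(X_j)\le F_i^{tE}(x_g)\le b_i-b_j+F_i^E(x_h)\le b_i-b_j+u_i(X_i).$$
Together with properties 1 and 2, this proves property 3. ∎

Property 1 makes some dependence on $t$ unavoidable.

**Example 5.2.** Take $n=t$ agents with $b_i=i/t$, and $t^2$ resources that everyone values at $1$. Property 1 forces the bundle sizes to decrease strictly in $i$ until they reach $0$. In a complete allocation, this gives $|X_1|-|X_t|\ge t-1$. Since $b_t-b_1<1$, agent $t$ envies agent $1$ under EF$k$-init for every $k<t-1$.

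## 6 Discussion

The two restrictions contained in diminishing utilities play different roles. Without control over the strength of preferences, envy can grow linearly in the number of resources, even after normalization. Once scoring vectors diminish with initial utility, arbitrary differences in taste cost $\Theta(\sqrt n)$ resources in the worst case, regardless of the number of resources and the size of the initial gaps.

**Limitations.** Our results assume additive utilities and initial utilities that are known and comparable across agents. We have not optimized the constants, so the upper bounds are informative mainly when bundles are large. Theorem 5.1 is an existence result, and we do not claim that its dependence on $t$ is optimal.

**Directions for Future Work.** Two questions lie between Theorems 4.1 and 5.1. First, for rank-diminishing utilities and arbitrarily many levels, is $k=O(\sqrt n)$ compatible with EF1-init toward all weakly richer agents? Example 5.2 excludes only the stronger requirement of EF-init. Second, do tail-diminishing utilities always admit $k=O(\sqrt n)$? Finally, our bundles are balanced in everybody's eyes and thus forgo gains from differing tastes. It remains open how much welfare can be recovered while keeping envy bounded.
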